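# Testing Conjunctions Is Hard Even When the Distribution Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjunctions over $\{0,1\}^n$ can be tested with a constant number of queries under the uniform distribution, but need polynomially many under an arbitrary and unknown distribution. The existing lower bounds work by concealing the distribution. We ask whether the hardness remains when the tester is given the distribution in full, and we show that it does. We construct a single distribution under which $n^{\Omega(1)}$ adaptive queries are needed to distinguish monotone conjunctions from functions that are $(1/2-o(1))$-far from every Boolean combination of $n^{\Omega(1)}$ linear threshold functions. This distribution is therefore simultaneously hard for conjunctions, decision lists, linear threshold functions, and DNF formulas with few terms. The construction uses Kakeya-type sets obtained from algebraic curves with many rational points.

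**ACM Classification:** F.2.2, G.3

**AMS Classification:** 68Q17, 68W20

**Key words and phrases:** property testing, known distribution, conjunction, decision list, sum-difference problem

## 1 Introduction

A property tester inspects a few values of a function and decides whether it belongs to a given class or is $\varepsilon$-far from every member of the class [20, 15]. When distance is measured under the uniform distribution on $\{0,1\}^n$, many basic classes can be tested with $\mathrm{poly}(1/\varepsilon)$ queries. Examples include conjunctions [19], decision lists [9], and linear threshold functions [18].

**Distribution-free property testing** In the distribution-free model [15], distance is measured under an arbitrary distribution $\mathcal D$ that the tester can only sample. Glasner and Servedio [14] showed that monotone conjunctions, conjunctions, decision lists, and linear threshold functions then require $\tilde\Omega(n^{1/5})$ oracle calls. For conjunctions, Dolev and Ron [10] gave an upper bound of $\tilde O(\sqrt n)$, and Chen and Xie [7] proved the tight bound $\tilde\Theta(n^{1/3})$. Chen, Fei and Patel [4] proved bounds of $\tilde\Omega(\sqrt n)$ and $\tilde O(n^{11/12})$ for decision lists. Chen and Patel [6] proved a bound of $\tilde\Omega(n)$ for linear threshold functions.

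**Known distributions** This model departs from the uniform one in two ways: the distribution is *arbitrary*, and it is *unknown*. Which of the two makes conjunctions hard to test?

There is reason to suspect the second. Unions of $k$ intervals need $\Omega(\sqrt k)$ oracle calls in the distribution-free model, but only $\mathrm{poly}(1/\varepsilon)$ queries under any known distribution [1, 5]. The lower bounds of [14, 7] for conjunctions hide small inconsistent groups of points in the support of $\mathcal D$, and argue that a small sample hits no group twice. A tester that knows $\mathcal D$ can look the groups up. Indeed, under the distributions used for monotone conjunctions in [14], it needs only $O(\log n/\varepsilon)$ queries (Proposition 2.3).

To our knowledge the question has not been raised before, and no lower bound growing with $n$ has been shown for testing conjunctions or decision lists with queries under a known distribution.

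**This work** We show that an arbitrary distribution is enough to force polynomially many queries.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, some distribution $\mathcal D$ over $\{0,1\}^n$ has the following property. Let $T$ be an algorithm, depending arbitrarily on $\mathcal D$, with black-box access to $f:\{0,1\}^n\to\{0,1\}$. Suppose that, with probability at least $2/3$,*

- *$T$ accepts if $f$ is a monotone conjunction, and*
- *$T$ rejects if $f$ is $(1/2-n^{-c})$-far under $\mathcal D$ from every Boolean function of at most $n^c$ linear threshold functions.*

*Then $T$ makes at least $n^c$ queries.*

Each class in the next statement contains the monotone conjunctions and consists of functions of at most $n^c$ linear threshold functions.

**Corollary 1.2.** *Fix $0<\varepsilon<1/2$, let $n$ be sufficiently large, and let $1\le s\le n^c$. Under the known distribution $\mathcal D$, testing any of the following classes requires $n^c$ queries: monotone conjunctions, conjunctions, decision lists, linear threshold functions, $s$-term DNF formulas, and intersections of $s$ halfspaces.*

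The exponent is very small, and we have not tried to optimize it. The proof gives $\Omega(n^{1/440000})$ queries, and $c=10^{-8}$ is admissible. So the theorem does not improve the exponents known for unknown distributions. Its strength is that it applies to testers with complete information about $\mathcal D$. The distance is also essentially optimal, since every function is within $1/2$ of a constant.

It follows that no richer access to the distribution can reduce the cost of testing these classes to $n^{o(1)}$. This covers unlimited unlabeled samples, probability queries, and conditional samples [2, 3]. The theorem also limits the distribution-robust testers of [5], which must in particular test correctly under a reference distribution. Their constant-query testers for unions of intervals work for every reference distribution. Their constant-query testers for conjunctions and decision lists use the uniform one, and cannot be extended to all reference distributions.

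**Our approach** Given a negative example, a tester can find by binary search a variable that ought to belong to the conjunction. It then looks for a positive example in which that variable is 0. If $\mathcal D$ is known, this search can be hard only when there are many candidate examples and almost all of them are negative. Yet the exceptional positive examples must together carry constant weight. A similar tension arises in testing monotonicity over a known poset, where Fischer et al. [13] used Ruzsa–Szemerédi graphs. We must also handle adaptive queries that involve arbitrary sets of variables.

Our variables are the points of a finite plane, and the candidates come from lines in $d$ fixed directions. The relevant variables form clusters. In the yes-case a cluster has small projections in all $d$ directions. In the no-case it has one exceptional direction in which it projects injectively. We show that detecting this direction takes $\Omega(d)$ queries.

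Sets with one large projection and many small ones are the subject of the sum-difference problem of Katz and Tao [17]. We start from the parabola that yields small Kakeya sets in characteristic two (see [21]). We impose it modulo many primes at once, as Green and Ruzsa [16] do over the integers. To keep the plane of size $\mathrm{poly}(d)$, we replace the primes by rational points of a curve. This last device is familiar from multiplication algorithms [8], and number fields play a similar role in recent unit-distance and sum-product constructions (see [22]). From [14] we take the idea of a no-function that ignores a relevant variable when many nearby variables are 0, and the plan of simulating the tester's queries.

**Organization** Section 2 contains preliminaries. Section 3 proves the lower bound, assuming a proposition about projections in a finite plane. Section 4 proves that proposition.

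## 2 Preliminaries

**Definition 2.1.** For a distribution $\mathcal D$ over $\{0,1\}^n$, let $\mathrm{dist}_{\mathcal D}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]$. A function $f$ is *$\varepsilon$-far* from a class $\mathcal C$ under $\mathcal D$ if $\mathrm{dist}_{\mathcal D}(f,g)\ge\varepsilon$ for every $g\in\mathcal C$.

**Definition 2.2.** A *tester for $\mathcal C$ under the known distribution $\mathcal D$* is a randomized, adaptive algorithm with black-box access to $f$. It may depend arbitrarily on $\mathcal D$ and $\varepsilon$. With probability at least $2/3$, it accepts if $f\in\mathcal C$ and rejects if $f$ is $\varepsilon$-far from $\mathcal C$ under $\mathcal D$.

Queries need not lie in the support of $\mathcal D$. No sampling oracle is needed, since the tester can produce a labeled sample with one query.

**Notation and terminology** We identify a string with the set $Q$ of its zero coordinates. The monotone conjunction of the variables in $S$ is therefore 0 on $Q$ exactly when $Q\cap S\ne\emptyset$.

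Let $\mathbb F$ be a field with $p$ elements. A *direction* is a one-dimensional subspace $\delta$ of $\mathbb F^2$, and its $p$ cosets are the *$\delta$-lines*. For $X\subseteq\mathbb F^2$, we write $X/\delta$ for the set of $\delta$-lines that meet $X$. Translating $X$ or multiplying it by a nonzero scalar does not change $|X/\delta|$. A uniformly random translate of $X$ meets a given $\delta$-line with probability $|X/\delta|/p$. All subgroups are additive.

**The classes we consider** A linear threshold function has the form $h(Q)=\mathbf 1[w(Q)\le\theta]$, where $w(Q)=\sum_{x\in Q}w_x$ for real weights $w_x$. Conjunctions and decision lists are linear threshold functions. We write $\mathrm{LTF}_s$ for the class of arbitrary Boolean functions of at most $s$ linear threshold functions.

The following observation explains why a new construction is needed. The distributions of [14, Section 3] satisfy its hypothesis with $\Delta=2$.

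**Proposition 2.3.** *If every variable lies in at most $\Delta$ sets in the support of $\mathcal D$, then monotone conjunctions can be tested under the known distribution $\mathcal D$ with $O((\Delta+\log n)/\varepsilon)$ queries.*

*Proof.* Reject if $f(\emptyset)=0$. Otherwise draw $O(1/\varepsilon)$ samples. For each sample $Q$ with $f(Q)=0$, use binary search as in [10] to select a variable $x\in Q$ that belongs to $f$ if $f$ is a monotone conjunction. Query all sets in the support that contain $x$, and reject if any has value 1. No monotone conjunction is rejected.

Let $S$ consist of the variables that lie in no support set of value 1. The conjunction of $S$ errs only on samples that have value 0 and miss $S$. Each such sample causes rejection. If $f$ is $\varepsilon$-far, these samples have total probability at least $\varepsilon$. □

We will use the Littlewood–Offord inequality in the following form.

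**Lemma 2.4** (Erdős [12]). *Given $N$ real numbers of absolute value at least $t>0$, the sum of a uniformly random subset of them lies in any fixed open interval of length $t$ with probability at most $N^{-1/2}$.*

## 3 The lower bound for monotone conjunctions

Throughout, $n$ is sufficiently large. Our parameters are

$$d=2^{40\gamma},\qquad m=d^{440},\qquad p=m^{500},\tag{3.1}$$

where $\gamma$ is the largest integer for which $p^2\le n$. Thus $d=\Theta(n^{1/440000})$. This section proves the following theorem.

**Theorem 3.1.** *There are a distribution $\mathcal D$ over $\{0,1\}^n$ and two distributions* **YES** *and* **NO** *over Boolean functions with the following properties.*

1. *Every function in the support of* **YES** *is a monotone conjunction.*
2. *With probability $1-o(1)$, a function drawn from* **NO** *is $(1/2-d^{-1/50})$-far under $\mathcal D$ from $\mathrm{LTF}_s$, where $s=d^{1/50}$.*

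*Moreover, every algorithm $T$ that makes at most $q=\lfloor d/10\rfloor$ queries satisfies*

$$\Bigl|\Pr_{f\sim\mathbf{YES}}[T^f\text{ accepts}]-\Pr_{f\sim\mathbf{NO}}[T^f\text{ accepts}]\Bigr|\le\frac15 .$$

*Proof of Theorem 1.1.* Take $c=10^{-8}$, so that $n^c\le d^{1/50}\le q$. An algorithm as in Theorem 1.1 accepts a draw from **YES** with probability at least $2/3$, and a draw from **NO** with probability at most $1/3+o(1)$. It must therefore make more than $q$ queries. □

### 3.1 The distributions

Let $\mathbb F$ be the field with $p$ elements. We identify $p^2$ of the variables with the points of $\mathbb F^2$. The remaining variables are ignored by our functions and always equal 1 under $\mathcal D$. All the geometry that we need is in the next proposition, which is proved in Section 4.

**Proposition 3.2.** *There are sets of directions $\Gamma\subseteq\Gamma'$ with $|\Gamma|=d$ and $|\Gamma'|\le m^2$, a direction $\infty\notin\Gamma'$, and a direction $*\notin\Gamma$, such that the following hold.*

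*(a) For each $\tau\in\Gamma\cup\{*\}$ there is a subgroup $G_\tau\subseteq\mathbb F^2$ of size $m$, each of whose nonzero elements spans a direction in $\Gamma'$. It satisfies*
$$|G_\tau/\tau|=m\qquad\text{and}\qquad |G_\tau/\delta|\le m/d^5\quad\text{for all }\delta\in\Gamma\setminus\{\tau\}.$$

*(b) For each $\delta\in\Gamma'$ there is a subgroup $C_\delta\subseteq\mathbb F^2$ that meets every $\delta$-line exactly once and satisfies*
$$|C_\delta/\delta'|\le p/m^6\quad\text{for all }\delta'\in(\Gamma\cup\{\infty\})\setminus\{\delta\}.$$

A *$\Gamma'$-line* is a line whose direction is in $\Gamma'$. The $dp$ lines with directions in $\Gamma$ are called *rows*. The $p$ lines with direction $\infty$ are called *columns*.

#### 3.1.1 The distribution $\mathcal D$

A draw of $Q$ from $\mathcal D$ is made in two steps.

- Choose $J=\sqrt d$ distinct rows $u_1,\dots,u_J$ and a column $\ell$, uniformly at random. We call this choice the *frame*, and write $U=u_1\cup\dots\cup u_J$.
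- Independently, put each point of $U$ into $Q$ with probability $1/2$, and each point of $\ell\setminus U$ into $Q$ with probability $(\ln 2)/d$.

#### 3.1.2 The YES and NO distributions

A draw from either distribution begins with the same random *background*.

- For each $\delta\in\Gamma'$, let $W_\delta$ be the union of $m^3$ distinct cosets of $C_\delta$, chosen uniformly at random. The *sentinels* of a $\delta$-line $v$ are the points of $v\cap W_\delta$. They form a uniformly random $m^3$-element subset of $v$.
- Let $H_0$ contain every $\Gamma'$-line that is not a row. In addition, put each row into $H_0$ independently with probability $1/d$.

Next we choose $M=dp/m$ independent *clusters*
$$P_i=z_i+\lambda_iG_{\tau_i},$$
with $z_i\in\mathbb F^2$ and $\lambda_i\in\mathbb F\setminus\{0\}$ uniform. The two distributions differ only in the *types* $\tau_i$.

- In **YES**, every $\tau_i$ equals $*$.
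- In **NO**, the $\tau_i$ are independent and uniform in $\Gamma$.

Let $P=\bigcup_iP_i$. A $\Gamma'$-line is *live* if it belongs to $H_0$, or if it is a row that meets some $P_i$ and has a direction other than $\tau_i$.

A set $Q$ *trips* a $\Gamma'$-line if it contains one of that line's sentinels. Let $R(Q)$ be the set of tripped lines, and let $Q^\circ$ be the set of points of $Q$ that lie on no tripped line. Both depend only on $Q$ and the background. The function is defined by

$$f(Q)=0\quad\Longleftrightarrow\quad R(Q)\text{ contains a live line, or }Q^\circ\cap P\ne\emptyset.\tag{3.2}$$

We now establish properties (1) and (2).

**Lemma 3.3.** *Every function in the support of* **YES** *is a monotone conjunction.*

*Proof.* Let $S$ consist of $P$ and the sentinels of all live lines. If $f(Q)=0$, then $Q$ meets $S$. Conversely, if $Q$ contains a sentinel of a live line, then $f(Q)=0$. Finally, suppose $x\in Q\cap P$. Every $\Gamma'$-line through $x$ is live, because $*\notin\Gamma$. Either one of these lines is tripped or $x\in Q^\circ$, and in both cases $f(Q)=0$. □

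**Lemma 3.4.** *Property (2) of Theorem 3.1 holds.*

*Proof.* For a draw from $\mathcal D$, put $Y=(Q\setminus U)\cap P$. We show that $f$ usually equals the nearly balanced bit $\mathbf 1[Y=\emptyset]$, whereas a linear threshold function rarely notices the removal of $Y$.

*Step 1: typical frames.* Call a frame *typical* if:

- (i) no $u_j$ is live;
- (ii) $\ell$ meets no $W_\delta$, and $u_j$ meets $W_\delta$ only when $\delta$ is the direction of $u_j$;
- (iii) $P$ has between $d-d^{3/4}$ and $d+d^{3/4}$ points in $\ell\setminus U$.

Fix a frame and draw $f$ from **NO**. By Proposition 3.2(a), condition (i) fails with probability at most $J(1/d+Mm/(d^5p))=O(d^{-1/2})$. By part (b), condition (ii) fails with probability at most $(J+1)\,m^2\cdot m^3/m^6$.

For (iii), each cluster has at most one point on $\ell$, since $\infty\notin\Gamma'$. The number of clusters meeting $\ell$ is thus binomial with mean $Mm/p=d$. By Chebyshev's inequality, it deviates from $d$ by more than $d^{3/4}$ with probability at most $d^{-1/2}$. The probability that two clusters share a point of $\ell$, or that $P$ meets $\ell\cap U$, is at most $(d^2+Jd)/p$.

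So a fixed frame is atypical with probability $O(d^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ over $f$, all but a $d^{-1/4}$ fraction of frames are typical. In that case at least half of the columns contain at least $d/2$ points of $P$, so $dp/4\le|P|\le dp$.

*Step 2: spreading $P$ over the rows.* Let $B=\log_2p=O(\log d)$. For a row of direction $\tau$, the number of type-$\tau$ clusters meeting it is binomial with mean $Mm/(dp)=1$. This number exceeds $B$ for some row with probability at most $dp/B!=o(1)$.

From now on, fix a draw from **NO** for which this does not happen and the conclusion of Step 1 holds. For each $x\in P$, choose a cluster $P_i$ containing $x$, and let $u(x)$ be the $\tau_i$-line through $x$. A type-$\tau$ cluster has at most one point on each $\tau$-line. Hence the map $x\mapsto u(x)$ is at most $B$-to-one.

*Step 3: the value of $f$.* Fix a typical frame. By (ii), the only lines that $Q$ can trip are $u_1,\dots,u_J$. It trips all of them except with probability at most $J2^{-m^3}$. When it does, $Q^\circ=Q\setminus U$, and (i) gives
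$$f(Q)=\mathbf 1[Y=\emptyset].$$
By (iii), $\Pr[Y=\emptyset]=1/2\pm O(d^{-1/4})$. Given the frame, $Y$ and $Q\setminus Y$ are independent. Averaging over frames, every Boolean function $g$ therefore satisfies

$$\Pr[f(Q)\ne g(Q\setminus Y)]\ge\tfrac12-O(d^{-1/4}).\tag{3.3}$$

*Step 4: linear threshold functions.* We claim that every $h(Q)=\mathbf 1[w(Q)\le\theta]$ satisfies

$$\Pr[h(Q)\ne h(Q\setminus Y)]\le d^{-1/20}.\tag{3.4}$$

Let $K=d^{1/8}$. Let $Z$ consist of the $dp/K$ points of $P$ with the largest values of $|w_x|$, and put $t=\min_{x\in Z}|w_x|$. Any given point lies in $Q\setminus U$ with probability at most $1/(dp)$. Thus $\mathbf E|Y|\le1$ and $\mathbf E|Y\cap Z|\le1/K$. Except with probability $2/K$, we have $|Y|\le K$ and $Y\cap Z=\emptyset$, and so $|w(Y)|\le Kt$. This proves the claim if $t=0$. If $t>0$, it remains to bound the probability that $|w(Q)-\theta|\le Kt$.

At least a $1/(KB)$ fraction of all rows have the form $u(x)$ with $x\in Z$. The number of such rows in the frame is hypergeometric, with mean at least $J/(KB)=K^3/B$ and variance at most its mean. So, except with probability $4B/K^3$, the set $U$ contains at least $K^3/(2B)$ points of $Z$.

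Fix such a frame, and fix $Q$ outside $U\cap Z$. By Lemma 2.4,
$$\Pr[\,|w(Q)-\theta|\le Kt\,]\le(2K+1)\sqrt{2B/K^3}.$$
The three error terms sum to $O(d^{-1/16}\sqrt{\log d})$, which proves (3.4).

Finally, let $g\in\mathrm{LTF}_s$. By (3.4) and a union bound, $g(Q)\ne g(Q\setminus Y)$ with probability at most $sd^{-1/20}=d^{-3/100}$. Together with (3.3), this gives $\mathrm{dist}_{\mathcal D}(f,g)\ge1/2-d^{-1/50}$. □

### 3.2 The idea

In the yes-case, $P$ is packed into a few rows, all of them live. In the no-case, a point $x\in P_i$ also lies on a row of direction $\tau_i$, which is usually not live. Then $f$ is typically 0 on $\{x\}$ and 1 on the whole row, which is impossible for a monotone conjunction.

A tester can approach this inconsistency from either end. Starting from the row, it cannot isolate $x$ by binary search, because a large subset of the row contains a sentinel and $x$ is then ignored. Starting from $x$, it must find the one row among $d$ that is not live. A query can reveal that *some* row in a collection is live, but not that *all* of them are. So the rows must essentially be tried one at a time.

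The tester might instead try to learn $\tau_i$ from other points of $P_i$. Because of the random dilation $\lambda_i$, each such point is uniformly distributed along a $\Gamma'$-line through $x$. To have a fair chance of catching it, a query must contain much of that line. The line is then tripped, and the point no longer matters.

### 3.3 Proof of Theorem 3.1

It remains to bound the distinguishing probability. By averaging, we may assume that $T$ is a deterministic decision tree of depth at most $q$. Let $\mathcal Q$ be the family of all queries in this tree, so $|\mathcal Q|<2^q$.

#### 3.3.1 Most backgrounds are good

Call the background *good* if every $Q\in\mathcal Q$ has the following two properties.

- (G1) Every $\Gamma'$-line contains at most $p/m^2$ points of $Q^\circ$.
- (G2) If $R(Q)\cap H_0=\emptyset$, then $|R(Q)|\le d^2$.

**Claim 3.5.** *The background is good with probability $1-O(1/d)$.*

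*Proof.* A tripped line contains no point of $Q^\circ$. A line containing more than $p/m^2$ points of $Q$ fails to be tripped with probability at most $(1-m^{-2})^{m^3}\le e^{-m}$. Next fix the sentinels. If $|R(Q)|>d^2$, then $H_0$ misses $R(Q)$ with probability at most $(1-1/d)^{d^2}\le e^{-d}$. The total failure probability is at most $2^q(m^2pe^{-m}+e^{-d})=O(1/d)$. □

Until Section 3.3.4, we fix a good background. Call $X\subseteq\mathbb F^2$ *thin* if every $\Gamma'$-line contains at most $qp/m^2$ of its points. By (G1), any union of at most $q$ sets $Q^\circ$ with $Q\in\mathcal Q$ is thin. Put $\eta=q/m$.

**Lemma 3.6.** *Let $P_i$ be a cluster of any fixed type, let $X$ be thin, and let $x\in\mathbb F^2\setminus X$. Then*
$$\Pr[x\in P_i]=\frac m{p^2},\qquad\Pr[P_i\cap X\ne\emptyset]\le\eta,\qquad\Pr[P_i\cap X\ne\emptyset\mid x\in P_i]\le\eta .$$
*The last bound requires the thinness condition only for lines through $x$.*

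*Proof.* Since $z_i$ is uniform, every point lies in $P_i$ with probability $m/p^2$, even given $\lambda_i$. The second bound follows because $|X|\le qp^2/m^2$.

Conditioned on $x\in P_i$, we have $P_i=x+\lambda_iG_{\tau_i}$, and $\lambda_i$ is still uniform. For each nonzero $y\in G_{\tau_i}$, the point $x+\lambda_iy$ is uniform among the $p-1$ other points of a $\Gamma'$-line through $x$. So the last probability is at most $(m-1)(qp/m^2)/(p-1)\le\eta$. □

#### 3.3.2 Simulating the queries

We define a simulator that answers the queries of $T$ while inspecting very little of the clusters. It maintains a list of *found* clusters, each with one *found point*. The list is initially empty. Fix orderings of the points and of the rows. On query $Q$, the simulator uses the first rule that applies.

1. If $R(Q)$ meets $H_0$, or $Q^\circ$ contains a found point, answer 0.
2. If $R(Q)$ contains a row through the found point of some $P_i$, take the first such $i$ and row. Record the *witness* $(i,\delta)$, where $\delta$ is the direction of the row, and answer 0.
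3. Otherwise, *probe* the unfound clusters in order. A probe of $P_i$ returns the first point of $P_i\cap Q^\circ$, and fails if there is none. At the first success, add that cluster and point to the list, stop probing, and answer 0. If all probes fail, answer 1.

At most $q$ clusters are found, and at most $q$ witnesses are recorded. The *history* is the sequence of probe outcomes. It determines all queries, answers and witnesses, as well as the output of $T$.

Fix the type vector $\vec\tau=(\tau_1,\dots,\tau_M)$. Each probe examines one cluster and is determined by the earlier outcomes. Hence, given any partial history, the clusters remain independent, with the following conditional distributions.

- An unfound cluster is conditioned on missing a thin set.
- A cluster with found point $x$ is conditioned on containing $x$ and missing a thin set that does not contain $x$.

These thin sets depend only on the history. Let $\mathcal P_{\vec\tau}$ be the distribution of the complete history, and write $\mathcal P_*$ for this distribution when all types are $*$.

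**Lemma 3.7.** *For every $\vec\tau$, the total variation distance between $\mathcal P_{\vec\tau}$ and $\mathcal P_*$ is at most $3\eta q$.*

*Proof.* Fix a partial history after which $P_i$ is probed with $Q^\circ$. Let $X$ be the set that $P_i$ is known to miss. For $x\in Q^\circ\setminus X$, let $X_x$ consist of $X$ and the points of $Q^\circ$ that precede $x$. This set is thin. The probe returns $x$ with probability
$$\frac{\Pr[x\in P_i\text{ and }P_i\cap X_x=\emptyset]}{\Pr[P_i\cap X=\emptyset]}.$$
By Lemma 3.6, this lies between $(1-\eta)m/p^2$ and $(1-\eta)^{-1}m/p^2$, whatever the type.

Write $a_x$ for this probability under $\mathcal P_*$, and $a'_x$ for it under $\mathcal P_{\vec\tau}$. Then $|a_x-a'_x|\le3\eta a_x$. So the two outcome distributions of the probe are at distance at most $3\eta\sum_xa_x$. This is $3\eta$ times the conditional probability that the probe succeeds under $\mathcal P_*$.

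Couple the two processes optimally, one probe at a time. The probability that they ever separate is at most $3\eta$ times the expected number of successful probes under $\mathcal P_*$. There are never more than $q$ successful probes. □

#### 3.3.3 Bounding the probability of a wrong answer

A simulated answer to $Q$ is *wrong* if it differs from $f(Q)$.

**Lemma 3.8.** *For every type vector, the probability that the simulator ever wrongly answers 1 is $O(1/d)$.*

*Proof.* Condition on a partial history that ends with the answer 1 to a query $Q$. Then $R(Q)$ misses $H_0$, so by (G2) it consists of at most $d^2$ rows. None of these rows passes through a found point. Also, $Q^\circ$ contains no found point and misses every unfound cluster. By (3.2), the answer can be wrong in only two ways.

First, an unfound cluster $P_i$ may meet a row of $R(Q)$ whose direction is not $\tau_i$. For a given cluster and row, this has unconditional probability at most $m/(d^5p)$. By Lemma 3.6, the conditioning increases it by a factor of at most $(1-\eta)^{-1}\le2$. The total is at most
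$$2M\cdot d^2\cdot\frac m{d^5p}=\frac2{d^2}.$$

Second, a cluster with found point $x$ may meet the set $X=Q^\circ\cup\bigcup_{v\in R(Q)}v$. We have $x\notin X$, and a line through $x$ meets each row of $R(Q)$ at most once. So each $\Gamma'$-line through $x$ contains at most $p/m^2+d^2\le qp/m^2$ points of $X$. By Lemma 3.6, the conditional probability is at most $\eta/(1-\eta)\le2\eta$ for each found cluster.

Summing over the queries gives $q(2/d^2+2\eta q)=O(1/d)$. □

**Lemma 3.9.** *In the yes-case, the simulator never wrongly answers 0. In the no-case, it does so with probability at most $q/d+3\eta q$.*

*Proof.* An answer 0 from rule 1 or rule 3 is always correct. An answer from rule 2 with witness $(i,\delta)$ is correct whenever $\delta\ne\tau_i$, because the tripped row is then live. This settles the yes-case.

For $\vec\tau\in\Gamma^M$, let $\mathcal E_{\vec\tau}$ be the set of histories in which some witness $(i,\delta)$ has $\delta=\tau_i$. By Lemma 3.7,
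$$\mathcal P_{\vec\tau}(\mathcal E_{\vec\tau})\le\mathcal P_*(\mathcal E_{\vec\tau})+3\eta q .$$
A fixed history has at most $q$ witnesses, so it lies in $\mathcal E_{\vec\tau}$ for at most a $q/d$ fraction of all $\vec\tau$. Averaging the inequality over $\vec\tau$ completes the proof. □

#### 3.3.4 Putting the pieces together

If no answer is wrong, the simulated run of $T$ is its true run on $f$. By Lemma 3.7, the simulated acceptance probabilities in the yes- and no-cases differ by at most $3\eta q$. The background has the same distribution in both cases. Adding the errors from Claim 3.5 and Lemmas 3.8 and 3.9, we find that the true acceptance probabilities differ by at most
$$\frac qd+6\eta q+O(1/d)\le\frac1{10}+O(1/d)\le\frac15 .$$
This proves Theorem 3.1, given Proposition 3.2. □

## 4 Subgroups with many small projections

We now prove Proposition 3.2.

### 4.1 The curve

Put $A=2^{40}$, $r_1=440\gamma$ and $r_2=480r_1$. Then $d=A^\gamma$, $m=A^{r_1}$ and $p=A^{500r_1}$. We use two results of Elkies et al. [11, Theorem 1.2 and Lemma 2.1(ii)].

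- Let $N_A(\gamma)$ be the largest number of rational points on a smooth, projective, geometrically irreducible curve of genus $\gamma$ over $\mathbb F_A$. If $A$ is an even square, then
$$\liminf_{\gamma\to\infty}\frac{N_A(\gamma)}\gamma\ge\frac{\sqrt A-1}{2+\log_A2}.$$
- Such a curve of genus $\gamma>1$ has a place of every degree greater than $2\gamma$.

For our $A$, the displayed bound exceeds $500000$, while $r_2=211200\gamma$. So for large $\gamma$ we may fix a curve of genus $\gamma$ with distinct rational points $\mathfrak p_0,\mathfrak p_1,\dots,\mathfrak p_{r_2}$.

Let $L_e$ be the $\mathbb F_A$-space of functions on the curve that have a pole of order at most $e$ at $\mathfrak p_0$ and no other pole. We need two standard facts, the second of which follows from the Riemann–Roch theorem [23, Chapter 1].

- (F1) We have $L_eL_{e'}\subseteq L_{e+e'}$. The zeros of a nonzero element of $L_e$ have total degree at most $e$.
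- (F2) If $e\ge2\gamma-1$, then $\dim L_e=e+1-\gamma$. If $e\ge r+2\gamma-1$, then evaluation at $\mathfrak p_1,\dots,\mathfrak p_r$ maps $L_e$ onto $\mathbb F_A^r$.

Take $\mathbb F$ to be the residue field of a place of degree $500r_1$. Reduction at this place preserves sums and products. By (F1), it is injective on $L_e$ for $e<500r_1$. All degrees below lie in this range, so we regard these spaces as subsets of $\mathbb F$.

### 4.2 Proof of Proposition 3.2

**Lemma 4.1.** *Let $1\le r\le r_2$, and let $b,b'$ be a basis of $\mathbb F^2$. There is a subgroup*
$$E_r(b,b')\subseteq\{xb+yb':x,y\in L_{r+2\gamma}\}$$
*of size $A^r$ with the following properties.*

1. *It contains no nonzero multiple of $b$ or of $b'$.*
2. *Suppose $b''$ spans the direction $\delta$, and $\det(b,b'')$ and $\det(b',b'')$ are nonzero elements of $L_e$, where $2\gamma\le e\le2r_1$. Then*
$$|E_r(b,b')/\delta|\le A^r\cdot A^{3e}2^{-r}.$$

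*Proof.* By (F2), there is a subspace $V\subseteq L_{r+2\gamma}$ that evaluation at $\mathfrak p_1,\dots,\mathfrak p_r$ maps bijectively onto $\mathbb F_A^r$. Define
$$E_r(b,b')=\{xb+yb':\ x,y\in V\text{ and }y(\mathfrak p_j)=x(\mathfrak p_j)^2\text{ for }j=1,\dots,r\}.$$
Squaring is an additive bijection of $\mathbb F_A$. So this is a subgroup of size $A^r$, in which $x=0$ if and only if $y=0$. This gives the first property.

For the second, put $\alpha=\det(b,b'')$ and $\beta=\det(b',b'')$. The $\delta$-line through $xb+yb'$ is determined by
$$\det(xb+yb',b'')=\alpha x+\beta y\in L_{e+r+2\gamma}.$$
By (F1), there are at least $r-2e$ indices $j\in\{1,\dots,r\}$ at which neither $\alpha$ nor $\beta$ vanishes. For each such $j$, the value of $\alpha x+\beta y$ at $\mathfrak p_j$ lies in the image of
$$\xi\longmapsto\alpha(\mathfrak p_j)\,\xi+\beta(\mathfrak p_j)\,\xi^2 .$$
This map is additive and has a kernel of size two, so its image is half of $\mathbb F_A$.

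By (F2), a uniformly random element of $L_{e+r+2\gamma}$ has independent uniform values at $\mathfrak p_1,\dots,\mathfrak p_r$. Hence the number of possibilities for $\alpha x+\beta y$ is at most
$$A^{e+r+\gamma+1}\,2^{-(r-2e)}\le A^r\cdot A^{3e}2^{-r},$$
where we used $\gamma+1\le e$ and $4\le A$. □

*The directions.* By (F2), $|L_{2\gamma}|=Ad$. Choose $d+2$ distinct elements $t\in L_{2\gamma}$, and consider the directions spanned by the vectors $(1,t)$. Let $d$ of them form $\Gamma$, and call the other two $*$ and $*'$. Let $\infty$ be spanned by $(0,1)$. For each of these $d+3$ directions $\delta$, write $b_\delta$ for the given spanning vector. The determinant of any two of these vectors is a nonzero element of $L_{2\gamma}$.

*Part (a).* For $\tau\in\Gamma\cup\{*\}$, let $G_\tau=E_{r_1}(b_\tau,b_\infty)$. It has size $m$, and the first property in Lemma 4.1 gives $|G_\tau/\tau|=m$. For $\delta\in\Gamma\setminus\{\tau\}$, the second property with $e=2\gamma$ gives
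$$|G_\tau/\delta|\le m\,A^{6\gamma}2^{-440\gamma}=m\,A^{-5\gamma}=m/d^5 .$$

Let $\Gamma'$ consist of $\Gamma$ and the directions of all nonzero elements of these $d+1$ subgroups. Then $|\Gamma'|\le d+(d+1)m\le m^2$. The first property in Lemma 4.1 shows that $\infty\notin\Gamma'$.

*Part (b).* Each $\delta\in\Gamma'$ is spanned by a vector $b$ with entries in $L_{r_1+4\gamma}$. Choose $b'\in\{b_*,b_{*'}\}$ outside $\delta$, and let $E=E_{r_2}(b,b')$.

For $\delta'\in(\Gamma\cup\{\infty\})\setminus\{\delta\}$, both $\det(b,b_{\delta'})$ and $\det(b',b_{\delta'})$ are nonzero elements of $L_{r_1+6\gamma}\subseteq L_{2r_1}$. Lemma 4.1 with $e=2r_1$ gives
$$|E/\delta'|\le|E|\,A^{6r_1}2^{-480r_1}=|E|\,A^{-6r_1}=|E|/m^6 .$$

View $\mathbb F^2$ as a vector space over $\mathbb F_2$. Since $E\cap\delta=\{0\}$, we can extend $E$ to a complement $C_\delta$ of $\delta$. This subgroup meets every $\delta$-line exactly once. It is a union of $p/|E|$ translates of $E$, so $|C_\delta/\delta'|\le p/m^6$. This completes the proof of Proposition 3.2. □

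## 5 Conclusion

We have shown that complete knowledge of the distribution does not remove the polynomial cost of testing conjunctions, decision lists, and several richer classes. The main remaining problem is the exponent. For conjunctions under a worst-case known distribution, the complexity lies between our $n^{\Omega(1)}$ and the $\tilde O(n^{1/3})$ bound of Chen and Xie [7]. We do not know whether knowing the distribution always permits an exponent below $1/3$.

It would also be interesting to identify the distributions under which conjunctions are easy to test. The uniform distribution and the distributions of Proposition 2.3 are easy for quite different reasons, and a common explanation could lead to testers whose cost adapts to the distribution.
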